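# WHAT SURVIVES OVERFACTORING? THE BREAKDOWN POINT OF EXACT PARAFAC SOLUTIONS FOR GENERIC n × n × K DATA, AND THE FORM OF THE SOLUTIONS BEYOND IT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Harshman (1970) observed that when $R+k$ factors are fitted to error-free data built from $R$ factors, some extracted factors still match true ones. He related their number to the ratio $(R+k)/R$. This article asks how much of the truth every exact solution must contain when the factors greatly outnumber the levels of a mode. The data are $n\times n\times K$, with $K\ge n$ and $n$ large. The true loadings are generic, and $R$ is at most a fixed fraction, less than one, of the parameter-counting limit $n^2K/(2n+K)$.

Exact matching is found to have a sharp breakdown point. If $k\le n-\sqrt R-O(\sqrt n)$, every exact solution contains all but $O(k)$ of the true factors. If $R\ge2n$ and $k\ge n-\lceil\sqrt R\rceil$, some exact complex solution contains none. For real data, $n-1$ extra factors suffice to give a real solution containing none.

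The damage beyond this point has a restricted form. For every $k$, all but $O(k)$ of the true factors can be paired with extracted factors so that, in each mode, the two loading matrices differ by a matrix of rank $O(k/n)$. The order $k/n$ is needed when $n\le k\ll R$.

## CONTENTS

I. Introduction: The Question of "Matching" Factors
II. The Principle of Counting Free Parameters
III. Development of Solutions with No Matching Factor
IV. Conditions Imposed on Two Modes by an Exact Fit
V. A Partial Uniqueness Theorem for Any Number of Extra Factors
VI. Location of the Breakdown Point
VII. These Results in Relation to Other Work on Uniqueness
References

## I. INTRODUCTION: THE QUESTION OF "MATCHING" FACTORS

The argument for interpreting PARAFAC factors rests on their uniqueness, and uniqueness presupposes that the right number of factors has been extracted. An investigator seldom knows that number. It therefore matters how much of the argument remains when the estimate is somewhat too high.

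Harshman (1970, Section IV) examined this with synthetic data. His overfactored solutions were not unique, but they could still contain exact copies of true factors. He typically found two copies when five factors were fitted to four, and three when six were fitted to five. He found none when three were fitted to two, or six to three. He concluded that the resemblance is governed by the ratio of extracted to true factors. In another experiment he recovered ten factors from an $8\times8\times8$ array, showing that factors can outnumber the levels of every mode.

### Does the Ratio Decide?

These two findings together raise a question. An $n\times n\times n$ array is now known to determine nearly $n^2/3$ generic factors. If so large a set is overfactored by one percent, must most of the true factors still appear?

The answer has three parts, proved for generic error-free data under the size conditions stated below.

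1. No true factor need appear. For $R\ge2n$, about $n-\sqrt R$ extra factors can displace all $R$ true ones at once, if complex loadings are allowed (Theorem 1). Real loadings require at most $n-1$. When $R$ is much larger than $n$, the ratio is then close to one.
2. The ratio does govern a weaker resemblance. With $k$ extra factors, all but $O(k)$ true factors reappear once $O(k/n)$ directions are disregarded in each mode (Theorem 2). The same directions serve for all these factors.
3. The construction of Theorem 1 is essentially the cheapest. With $O(\sqrt n)$ fewer extra factors, all but $O(k)$ true factors must reappear exactly (Theorem 3).

## II. THE PRINCIPLE OF COUNTING FREE PARAMETERS

### The Model

A *factor* is a nonzero array $a\otimes b\otimes c$. The *rank* of an array is the least number of factors summing to it. A *solution with $k\ge0$ extra factors* is an identity

$$(1)\qquad \sum_{r=1}^{R}a_r\otimes b_r\otimes c_r=\sum_{q=1}^{R+k}a'_q\otimes b'_q\otimes c'_q$$

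in $\mathbb C^n\otimes\mathbb C^n\otimes\mathbb C^K$, where $K\ge n$. The true factors, on the left, have loading matrices $A,B,C$. They are assumed *generic*: their entries are algebraically independent over $\mathbb Q$. This holds with probability one for real or complex loadings having a joint density. Nothing is assumed about the extracted factors on the right.

A true factor *matches* if it equals an extracted factor. *Rescaling* a factor means multiplying its three vectors by numbers whose product is one. Write

$$M_r=a_r\otimes b_r,\qquad N_q=a'_q\otimes b'_q .$$

### Three Rules of Counting

The extracted loadings may depend on the true ones in any way, so they cannot be treated as generic. The dependence will be measured by transcendence degree. For finite lists $u,v$ of complex numbers, let $h(u\mid v)$ be the transcendence degree of $\mathbb Q(u,v)$ over $\mathbb Q(v)$. Write $h(u)$ when $v$ is empty. Then $h(u,v)=h(v)+h(u\mid v)$, and enlarging $v$ cannot increase $h(u\mid v)$.

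First, a vector $u$ lying in an $e$-dimensional affine subspace defined over $\mathbb Q(v)$ has $h(u\mid v)\le e$.

Second, if the vectors $u_i\in\mathbb C^{n_i}$ have jointly algebraically independent entries, then for any $v$

$$(2)\qquad \sum_i\big[n_i-h(u_i\mid v,u_1,\dots,u_{i-1})\big]\le h(v).$$

This follows from additivity, and also holds over a base field larger than $\mathbb Q$.

Third, $h(u\mid v)$ is the dimension of the space of vectors $Du$, where $D$ ranges over the derivations of $\mathbb C$ with $Dv=0$ (Lang, 2002, Chapter VIII). In particular, derivations can take arbitrary values on the true loadings. For an $I\times J$ matrix $Y$, differentiating a shortest expansion into outer products gives

$$(3)\qquad DY\in T(Y)=\operatorname{col}(Y)\otimes\mathbb C^J+\mathbb C^I\otimes\operatorname{row}(Y).$$

The space $T(Y)$ has codimension $(I-\operatorname{rank}Y)(J-\operatorname{rank}Y)$.

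### A First Application

Let $\gamma_1,\dots,\gamma_R$ be arbitrary vectors, and put $Y=\sum_rM_r\otimes\gamma_r$ and $s=\dim\operatorname{span}\{b_r\otimes\gamma_r\}$. For fixed $B$ and $\gamma$, the map $A\mapsto Y$ is linear of rank $ns$. Hence $nR-h(\gamma)\le h(A\mid B,\gamma)\le h(Y)+nR-ns$, or

$$(4)\qquad h(Y)\ge ns-h(\gamma).$$

**Lemma 1:** If $Z=\sum_r\mu_rM_r$ has rank at most $n-\sqrt R$, then the number of nonzero $\mu_r$ equals the rank of $Z$.

**Proof:** Any $n$ columns of $A$, or of $B$, are independent. This settles the case of at most $n$ nonzero coefficients. If there are more, scale one of them to be 1. Then (4) gives $h(Z)\ge n^2-(R-1)$, while (3) gives $h(Z)\le n^2-(n-\operatorname{rank}Z)^2\le n^2-R$. This is a contradiction. ∎

In particular, the $M_r$ are independent when $R\le n^2$.

## III. DEVELOPMENT OF SOLUTIONS WITH NO MATCHING FACTOR

Suppose that every third-mode profile is shifted along one common direction. The resulting error is a single matrix times that direction. Repairing it takes at most $n$ factors, however many profiles were shifted, and a good choice of shifts lowers the cost further.

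**Theorem 1:** Let $2n\le R\le(n-1)^2$, with generic true loadings. For every $k\ge n-\lceil\sqrt R\rceil$ there is a complex solution in which no extracted factor is proportional to a true one. If the true loadings are real, the solution can be taken real for $k\ge n-1$. For $(A,B)$ in a nonempty open set of real matrices, it can be taken real for all $k\ge n-\lceil\sqrt R\rceil$.

**Proof:** Suppose that $Z=\sum_r\mu_rM_r$ has rank $\rho\ge2$, with all $\mu_r\neq0$ and $\mu_1=1$. The data equal

$$(5)\qquad \sum_{r\ge2}a_r\otimes b_r\otimes(c_r-\mu_rc_1)+Z\otimes c_1 .$$

Expand $Z$ in a basis of its column space having no member proportional to any $a_r$. Then (5) is a solution with $\rho-1$ extra factors, and none of its terms is proportional to a true factor. Dividing a term into equal parts gives any larger $k$. Taking every $\mu_r=1$ proves the assertion for $k\ge n-1$.

Put $u=\lceil\sqrt R\rceil-1$. It remains to obtain $\rho=n-u$. This is first done for special real matrices $A,B$.

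Let their last $u$ rows be $\bar A,\bar B$, with column pairs $(\bar a_r,\bar b_r)$ chosen as follows: the $u^2$ pairs of unit vectors $(e_i,e_j)$, then $(-\mathbf 1,\mathbf 1)$, and then zeros. This is possible because $R\ge u^2+1$. The matrices $\bar a_r\otimes\bar b_r$ sum to zero and span all $u\times u$ matrices.

The dot product between $\ker\bar B$ and $\ker\bar A$ has rank at least $R-2u\ge n-u$. The remaining rows of $A$ and $B$ can therefore be chosen as biorthogonal systems in these two kernels. This gives $AB^T=\operatorname{diag}(I_{n-u},0)$.

Consider the Schur complement of the leading block of $A\operatorname{diag}(\mu)B^T$. It vanishes at $\mu=\mathbf 1$, where its derivative in $\mu_r$ is $\bar a_r\otimes\bar b_r$. By the implicit function theorem, every nearby pair $(A,B)$ admits nonzero weights giving rank $n-u$. The weights can be taken real if the pair is real.

The complex pairs admitting such weights form a constructible set defined over $\mathbb Q$. This set has interior points, so it contains every generic pair. ∎

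For example, 1000 generic factors in a $100\times100\times100$ array admit an exact complex solution with 1068 factors and no match.

Construction (5) also replaces any two true factors by three others. Applied to $k\le R/2$ disjoint pairs, it loses $2k$ matches. A loss of order $k$ must therefore be allowed even below the breakdown point.

### Shifts in Several Directions

Let $e=\lfloor k/n\rfloor$, with $1\le e\le n/2$. In an $e$-dimensional subspace of $\mathbb C^K$, choose vectors $\gamma_r\ne-c_r$ of which any $e$ are independent. The data equal

$$(6)\qquad \sum_rM_r\otimes(c_r+\gamma_r)-\sum_rM_r\otimes\gamma_r .$$

The second sum has rank at most $en\le k$, so (6) yields a solution with $k$ extra factors.

Suppose true and extracted factors are paired, with any rescaling, so that the loading differences have rank less than $e$ in each mode. Then there are fewer than $k+5e$ pairs.

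To see this, note that at most $k$ pairs use the second sum. Each other pair has a first-mode difference $\lambda a_s-a_r$, and each index occurs in at most two such pairs. Among $3e$ nonzero differences, $e$ would involve disjoint indices and so be independent. Apart from fewer than $3e$ pairs, therefore, $s=r$ and $\lambda=1$. Fewer than $e$ of these rescale $b_r$. The rest have third-mode difference $\gamma_r$, and also number fewer than $e$.

Thus differences of rank about $k/n$ cannot be avoided when $n\le k\ll R$. The next two sections show that this order always suffices.

## IV. CONDITIONS IMPOSED ON TWO MODES BY AN EXACT FIT

From here on, $0<\varepsilon<1$ is fixed, and

$$(7)\qquad K\ge n\ge n_0(\varepsilon),\qquad R\le(1-\varepsilon)\frac{n^2K}{2n+K},$$

where $n_0(\varepsilon)$ is sufficiently large. In particular $R\le(1-\varepsilon)n^2$. All constants in $O(\cdot)$ depend only on $\varepsilon$.

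### A. The Extracted Factors Add Few Dimensions

The tangent space at a factor of format $I\times J\times K$ is

$$\mathbb C^I\otimes b\otimes c+a\otimes\mathbb C^J\otimes c+a\otimes b\otimes\mathbb C^K .$$

It has dimension $I+J+K-2$. Taveira Blomenhofer and Casarotti (2023, Theorems 1.1 and 4.8) prove that the tangent spaces at $m$ generic factors of format $I\times J\times t$ form a direct sum whenever

$$(8)\qquad m\le\frac{IJt}{I+J+t-2}-(I+J+t-2).$$

The following lemma holds in any format.

**Lemma 2:** Suppose that a sum of $m$ generic factors of format $I\times J\times K$ equals a sum of $m+k$ arbitrary factors plus an array $\Delta$. Let the products of the first two vectors of all $2m+k$ factors span a space $L$ of dimension $m+\ell$. If $t<K$ satisfies (8), then

$$\ell\,(K-t)\le k\,(I+J+K-2)+h(\Delta).$$

**Proof:** Let $W$ be spanned by the tangent spaces at the $m+k$ factors and by all derivatives $D\Delta$. Then

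$$\dim W\le(m+k)(I+J+K-2)+h(\Delta).$$

Differentiating the identity shows that $W$ contains the tangent spaces at the generic factors. It therefore also contains $L\otimes\mathbb C^K$.

Restrict the third mode to its first $t$ levels. By (8), the image of $W$ has dimension at least $m(I+J+t-2)$. The kernel contains $L\otimes\mathbb C^{K-t}$. Hence

$$\dim W\ge m(I+J+t-2)+(m+\ell)(K-t).$$

Comparing the two bounds gives the result. ∎

Apply this to (1), with $t=\min(\lfloor(1-\varepsilon/2)K\rfloor,\lceil4n/\varepsilon\rceil)$. The right side of (8) is at least $(1-\varepsilon/2)n^2K/(2n+K)-O(n)$, which exceeds $R$. Since $K-t\ge\varepsilon K/2$,

$$(9)\qquad \dim\operatorname{span}\{M_r,N_q\}=R+\ell,\qquad \ell\le6k/\varepsilon .$$

### B. Which Changes of One Mode Can Be Repaired Cheaply?

One can cheaply change a few profiles arbitrarily, or change all profiles along a few directions. The next lemma says that these are the only possibilities. Put $\kappa_0=40/\varepsilon^2$.

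**Lemma 3:** Let $\gamma_1,\dots,\gamma_R$ be arbitrary vectors. If $Y=\sum_rM_r\otimes\gamma_r$ has rank at most $w$, then some set $E$ of indices satisfies

$$|E|+n\dim\operatorname{span}\{\gamma_r:r\notin E\}\le\kappa_0w .$$

**Proof:** Suppose first that $w<\varepsilon n/2$, so that $w\le n-\sqrt R$. Contract the third mode with a functional vanishing on no nonzero $\gamma_r$. Lemma 1 shows that at most $w$ of the $\gamma_r$ are nonzero, which suffices.

Otherwise put

$$\tau=\lfloor6w/(\varepsilon n)\rfloor+1\le8w/(\varepsilon n),\qquad m=\lceil4n/\varepsilon\rceil\le5n/\varepsilon .$$

If $\tau>\varepsilon n/4$, then $R\le n^2\le32w/\varepsilon^2$, and $E$ may contain every index. Assume that $\tau\le\varepsilon n/4$.

By the matroid union theorem (Oxley, 2011, Section 11.3), the largest union of $m$ independent subfamilies of the $\gamma_r$ has size

$$\min_E\big(|E|+m\dim\operatorname{span}\{\gamma_r:r\notin E\}\big).$$

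Since $m\ge n$ and $m\tau\le\kappa_0w$, it is enough to show that this size is less than $m\tau$.

Suppose it is not. Take the $m$ subfamilies disjoint, and equalize their sizes by the exchange property. Each then has at least $\tau$ members. Keep $\tau$ from each, and apply to all the $\gamma_r$ a linear map into $\mathbb C^\tau$ which makes each retained subfamily a basis. The rank of $Y$ does not increase. Thus it may be assumed that the $\gamma_r$ lie in $\mathbb C^\tau$ and include $m$ disjoint bases.

Let $s=\dim\operatorname{span}\{b_r\otimes\gamma_r\}$. Let $S_j$ be the span of those products belonging to the first $j$ bases. Number the members of the $j$th basis $1,\dots,\tau$, and put

$$U_i=\{y\in\mathbb C^n:\ y\otimes\gamma_i\in S_{j-1}+\mathbb C^n\otimes\operatorname{span}(\gamma_1,\dots,\gamma_{i-1})\}.$$

These are the successive quotients of a filtration of $S_{j-1}$, so $\sum_i\dim U_i=\dim S_{j-1}\le s$.

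Let $f_j$ count the $i$ with $b_i\in U_i$. Every other $i$ adds a dimension to the span, so $s\ge\sum_j(\tau-f_j)$. Each $U_i$ is defined over the $m\tau^2$ entries of the bases and the vectors $b_r$ of the earlier bases. Rule (2) therefore gives $\sum_j(nf_j-s)\le m\tau^2$. Combining these inequalities,

$$s\ge\tau(n-\tau)\frac{m}{n+m}\ge(1-\varepsilon/2)\,n\tau .$$

Now (4) gives $h(Y)\ge ns-\tau R\ge\varepsilon n^2\tau/2$. But $Y$ is a sum of at most $w$ factors, so $h(Y)\le w(2n+\tau)\le3nw$. Hence $\tau\le6w/(\varepsilon n)$, contrary to its definition. ∎

### C. Each Extracted Factor Mixes Only a Bounded Number of True Ones

Put $g=\lfloor2\kappa_0\rfloor$.

**Lemma 4:** There is a space $L_0$, spanned by $O(k)$ matrices of rank one, such that every $N_q$ is the sum of a member of $L_0$ and a combination of at most $g$ of the $M_r$.

**Proof:** By (9), some $\ell$ of the $N_q$ complete the $M_r$ to a basis. Call their span $L_*$, and write $N_q\equiv\sum_rG_{qr}M_r \pmod{L_*}$.

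For a set $F$ of rows and a set $E$ of columns, let $\operatorname{rk}(F,E)$ be the rank of the submatrix of $G$ with rows in $F$ and columns *outside* $E$. Define

$$\varphi(F)=\min_E\big(|E|+n\operatorname{rk}(F,E)\big).$$

The matrices $\sum_rG_{qr}M_r$, for $q\in F$, lie in a span of $\ell+|F|$ matrices of rank one. They are thus the slices of an array of rank at most $\ell+|F|$. Lemma 3 gives $\varphi(F)\le\kappa_0(\ell+|F|)$.

Choose $F$ to maximize $\varphi(F)-2\kappa_0|F|$. The maximum is nonnegative, so

$$(10)\qquad |F|\le\ell,\qquad\varphi(F)\le2\kappa_0\ell,\qquad\varphi(F\cup\{q\})\le\varphi(F)+2\kappa_0\quad\text{for all }q.$$

Next choose $E$ to minimize $|E|+2n\operatorname{rk}(F,E)$. Then $|E|\le2\varphi(F)$. Let $L_0$ be spanned by $L_*$, the $N_q$ with $q\in F$, and the $M_r$ with $r\in E$.

Fix $q$, and let $E'$ attain $\varphi(F\cup\{q\})$. Since $n>2\kappa_0$, (10) forces $\operatorname{rk}(F\cup\{q\},E')=\operatorname{rk}(F,E')$. Outside $E'$, row $q$ is therefore a combination of the rows in $F$. Consequently

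$$N_q\in L_0+\operatorname{span}\{M_r:r\in E'\setminus E\}.$$

It remains to bound $u=|E'\setminus E|$. Put $v=\operatorname{rk}(F,E)-\operatorname{rk}(F,E\cup E')\ge0$. The function $f(X)=|X|+n\operatorname{rk}(F,X)$ is submodular, has minimum $\varphi(F)$, and satisfies $f(E')\le\varphi(F)+2\kappa_0$. Hence

$$u-nv=f(E\cup E')-f(E)\le f(E')-f(E\cap E')\le2\kappa_0 .$$

The choice of $E$ gives $u\ge2nv$. Thus $nv\le2\kappa_0<n$, so $v=0$ and $u\le g$. ∎

### D. Most of the Mixing Disappears When a Few Directions Are Removed

**Lemma 5:** Let $k\le\delta n^2$, where $\delta=\delta(\varepsilon)>0$ is sufficiently small. There are subspaces $A_0,B_0\subset\mathbb C^n$ of dimension $O(k/n)$, and a space $L_1\supset A_0\otimes\mathbb C^n+\mathbb C^n\otimes B_0$ spanned by $O(k)$ matrices of rank one, with the following property. Each extracted factor either has $N_q\in L_1$, or can be rescaled so that, for some $r$,

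$$(11)\qquad a'_q-a_r\in A_0,\qquad b'_q-b_r\in B_0 .$$

**Proof:** Let bars denote images modulo $A_0$ in the first mode and $B_0$ in the second. Choose these subspaces to minimize

$$\dim\bar L_0+\frac{n}{8(g+1)}(\dim A_0+\dim B_0).$$

Comparison with the zero subspaces shows that their dimensions are $O(k/n)$.

Let $\beta$ list bases of $A_0$ and $B_0$, together with the vectors making up the rank-one generators of $L_0$. Then $h(\beta)=O(nk)$. Take coordinates on the quotients defined over $\mathbb Q(\beta)$.

Call $Y\in\bar L_0$ *small* if its rank is at most $g+1$. Enlarging $A_0,B_0$ by the column and row spaces of such a $Y$ would lower $\dim\bar L_0$ by $\dim(\bar L_0\cap T(Y))$. By minimality, this number is at most $n/4$. A derivation vanishing on $\beta$ preserves $\bar L_0$, so (3) gives

$$(12)\qquad h(Y\mid\beta)\le n/4\qquad\text{for every small }Y.$$

Call $r$ *exceptional in the first mode* if $\bar a_r$ lies in the span of the columns of a small $Y$ and at most $g$ vectors $\bar a_s$ with $s\ne r$. Call these indices $s$ its witnesses. Given $\beta$ and the witness vectors, (12) shows that $a_r$ has transcendence degree at most

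$$n/4+\dim A_0+2g+1\le n/2 .$$

Select exceptional indices one after another, never selecting an earlier selection or one of its witnesses, until none remain. Order the vectors $a_r$ with the unselected indices first and the selected ones in order of selection. Every selected index then follows its witnesses. By (2), there are at most $2h(\beta)/n=O(k)$ selections. Each accounts for at most $g+1$ indices, so only $O(k)$ indices are exceptional.

Define and count exceptional indices in the second mode in the same way, using rows. Let $L_1$ be spanned by $L_0$, by $A_0\otimes\mathbb C^n+\mathbb C^n\otimes B_0$, and by the $M_r$ exceptional in either mode. It has $O(k)$ generators of rank one.

By Lemma 4,

$$N_q=Y_q+\sum_{s\in S}\mu_sM_s,$$

where $Y_q\in L_0$, $|S|\le g$ and all $\mu_s\neq0$. In particular $\bar Y_q$ is small. If every member of $S$ is exceptional, then $N_q\in L_1$.

Otherwise take $r\in S$ exceptional in neither mode, and put $H=\bar N_q-\mu_r\bar M_r$. Then $\bar a_r\notin\operatorname{col}(H)$ and $\bar b_r\notin\operatorname{row}(H)$. Hence $\operatorname{rank}\bar N_q=\operatorname{rank}H+1$. This forces $H=0$ and $\bar N_q=\mu_r\bar M_r\ne0$, which gives (11) after rescaling. ∎

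## V. A PARTIAL UNIQUENESS THEOREM FOR ANY NUMBER OF EXTRA FACTORS

**Theorem 2:** Assume (7) and generic true loadings. There is a constant $\kappa=\kappa(\varepsilon)$ such that the following holds for every $k\ge0$ and every solution (1). After the extracted factors are renumbered and rescaled, there is a set $P$ of at least $R-\kappa k$ indices for which each of the matrices

$$(a'_r-a_r)_{r\in P},\qquad(b'_r-b_r)_{r\in P},\qquad(c'_r-c_r)_{r\in P}$$

has rank at most $\kappa k/n$.

**Proof:** If $k>\delta n^2$, take $P$ empty and $\kappa\ge1/\delta$. Otherwise apply Lemma 5. Assign each extracted factor with $N_q\notin L_1$ to one index $r$ satisfying (11), and rescale it accordingly. Then $N_q-M_r\in L_1$. Put

$$\gamma_r=\sum_{q\text{ assigned to }r}c'_q\;-\;c_r .$$

By (1), the array $\sum_rM_r\otimes\gamma_r$ lies in $L_1\otimes\mathbb C^K$, and so has rank $O(k)$. Lemma 3 supplies a subspace $C_0$ of dimension $O(k/n)$ containing all but $O(k)$ of the $\gamma_r$. For small $\delta$, its dimension is less than $K$.

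If nothing is assigned to $r$, then $\gamma_r=-c_r$. By genericity, at most $\dim C_0$ of the $c_r$ lie in $C_0$. Thus $R-O(k)$ indices receive at least one extracted factor. There are only $R+k$ extracted factors, so only $O(k)$ indices receive more than one.

Let $P$ consist of the indices which receive exactly one and have $\gamma_r\in C_0$. For these, the three differences lie in $A_0$, $B_0$ and $C_0$. ∎

This gives a corrected form of Harshman's ratio rule. As $(R+k)/R$ tends to one, the proportion of unpaired true factors tends to zero. So does the proportion of directions in each mode which have to be disregarded.

## VI. LOCATION OF THE BREAKDOWN POINT

For $k<n/\kappa$, the differences in Theorem 2 have rank zero. The breakdown point is therefore of order $n$. It can be located much more closely by setting the paired factors aside and counting again on the remainder.

**Theorem 3:** Assume (7) and generic true loadings. There is a constant $\kappa'=\kappa'(\varepsilon)$ such that, whenever

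$$k\le n-\sqrt R-\kappa'\sqrt n,$$

at least $R-\kappa'k$ true factors match in every solution (1).

**Proof:** By the preceding remark, assume that $n/\kappa\le k<n$. It is then enough to show that only $O(n)$ true factors fail to match.

Take $P$ from Theorem 2, and let $A_0,B_0,C_0$ be the column spaces of the three difference matrices. Their dimensions are $O(1)$. There are $m=O(n)$ unpaired true factors. Their sum equals the sum of the $m+k$ unpaired extracted factors plus

$$\Delta=\sum_{r\in P}(a'_r\otimes b'_r\otimes c'_r-a_r\otimes b_r\otimes c_r),$$

and

$$(13)\qquad \Delta\in A_0\otimes\mathbb C^n\otimes\mathbb C^K+\mathbb C^n\otimes B_0\otimes\mathbb C^K+\mathbb C^n\otimes\mathbb C^n\otimes C_0 .$$

Let $L$ be the span of the unpaired $M_r$ and $N_q$, with dimension $\lambda=O(n)$. It will be shown that $c'_r\ne c_r$ for at most $n$ indices in $P$.

*(i) Compressing two modes.* Choose a positive integer $x=O(\sqrt n)$ such that $x^2\ge2\lambda$ and (8) holds with $I=J=t=x$. Let $U,V$ be $x\times n$ matrices whose entries are algebraically independent over the field of all true and extracted loadings. Apply them to the first two modes.

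The compressed true factors are generic, and the compressed extracted factors are nonzero. By (13), the compressed $\Delta$ is described by $O(xK)$ numbers. Lemma 2, with $t=x$, shows that $ULV^T$ has dimension $m+\ell'$, where

$$\ell'\le\frac{k(K+2x)+O(xK)}{K-x}=k+O(\sqrt n).$$

The $m$ compressed $M_r$ are independent by (8). So every member of $L$ is a sum of three parts: a combination of unpaired $M_r$, a combination of $\ell'$ of the $N_q$, and a matrix $Y\in L$ with $UYV^T=0$.

*(ii) What the compression hides has low rank.* Work over the field of all loadings. A matrix $Y$ as above has transcendence degree at most $\lambda$. Put $v=\operatorname{rank}(UY)$.

Each row of $V$ lies in a subspace of codimension $v$ defined over $U$ and $Y$. By (2), $xv\le\lambda$, and so $v\le x/2$.

Next, $x-v$ rows of $UY$ are combinations of earlier rows. Each corresponding row of $U$ lies in a subspace of codimension at least $\operatorname{rank}Y-v$, defined over $Y$ and the earlier rows of $U$. By (2) again, $(x-v)(\operatorname{rank}Y-v)\le\lambda$. Hence $\operatorname{rank}Y\le3x/2$.

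Thus every member of $L$ differs from a combination of unpaired $M_r$ by a matrix of rank at most $k+O(\sqrt n)$.

*(iii) Counting the altered profiles.* Choose a functional $z$ vanishing on no nonzero $c'_r-c_r$. The contraction of $\Delta$ with $z$ belongs to $L$. It differs from $\sum_{r\in P}z(c'_r-c_r)M_r$ by a member of $A_0\otimes\mathbb C^n+\mathbb C^n\otimes B_0$, which has rank $O(1)$. For suitable $\mu_r$, therefore,

$$\operatorname{rank}\Big(\sum_{r\in P}z(c'_r-c_r)M_r+\sum_{r\notin P}\mu_rM_r\Big)\le k+O(\sqrt n)\le n-\sqrt R,$$

provided that $\kappa'$ is large enough. By Lemma 1, at most $n$ of the coefficients are nonzero, as claimed.

The same argument applies to the first and second modes. The uncompressed mode then has $n\ge k$ levels, and one of $U,V$ is $x\times K$. Steps (i) and (ii) are otherwise unchanged. In step (iii), one keeps only the first $n$ levels of the third mode before applying Lemma 1.

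All but $3n$ of the paired factors therefore match exactly. ∎

When $R/n$ is large, Theorems 1 and 3 describe an abrupt change. For complex solutions, the guaranteed proportion of matching factors falls from nearly one to zero as $k$ crosses an interval of length $O(\sqrt n)$ at $n-\sqrt R$.

## VII. THESE RESULTS IN RELATION TO OTHER WORK ON UNIQUENESS

### Uniqueness with the Correct Number of Factors

Jennrich's theorem (Harshman, 1970, Section V) and Kruskal's theorem (1977) concern $k=0$, with $R$ of order $n$. For generic loadings, uniqueness was extended to order $n^2$ by Chiantini and Ottaviani (2012), among others. It is known almost up to the counting limit (Massarenti and Mella, 2024; Taveira Blomenhofer and Casarotti, 2023).

These theorems give no description of longer decompositions. The case $k=0$ of Theorem 2 is thus known. What is added is a description for every $k$, over asymptotically the same range of $R$.

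### Solutions with Extra Factors

Ten Berge (2004) identifies overfactoring as one source of partial uniqueness. Ballico, Bernardi, Chiantini and Guardo (2018) and Ballico (2020) construct irredundant decompositions with one extra term.

The closest earlier work is that of Lovitz and Petrov (2023, Section 7.2), who give conditions under which a longer decomposition must share terms with a shorter one. When all three true loading matrices have full column rank, their splitting theorem implies that an indivisible exchange of $s$ true factors requires at least $2s-1$ extracted ones. At least $R-2k$ factors then match, in agreement with all four of Harshman's counts.

Their hypotheses are inequalities of Kruskal's type, which keep $R$ of order $n$. The theorems above reach order $n^2$. Theorem 1 shows that the rule $R-2k$ cannot extend to that range for all $k$. Theorem 3 locates the point at which exact matching collapses, and Theorem 2 says what replaces it.

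### Sources of the Methods

The differentiation in Lemma 2 is the idea of Terracini's lemma. Lemma 1 is a generic form of condition $(U_m)$ of Domanov and De Lathauwer (2013), and a closely related dimension count appears in their 2015 article. Identity (5) reverses the substitution method of complexity theory, where transcendence degree is also a standard tool (Bürgisser, Clausen and Shokrollahi, 1997). The division into low-rank and sparse parts in Lemma 4 recalls Valiant's (1977) notion of matrix rigidity.

### Remaining Questions

The results concern exact fits to generic error-free data, and no claim is made about approximate fits. A difference of low rank need not be numerically small. The constants have not been optimized, and the exact breakdown point within the interval of length $O(\sqrt n)$ is not determined.

Theorems 2 and 3 apply in particular to real solutions. However, a real solution with no match at $k=n-\lceil\sqrt R\rceil$ has been established only for an open set of real loadings. For other generic real loadings, the construction given here uses $n-1$ extra factors.
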